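# Cotype and the price of adaptation for discrepancy principles in Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Poisson inverse problems, the weighted discrepancy principle is known to come within an arbitrarily small power of $n$ of the minimax rate $n^{-\theta}$. We determine how much of this gap can be removed. The singular values are distinct and of order $i^{-b}$, $b\ge1/2$, and the singular functions satisfy conditions that hold in the Wicksell and Spektor–Lord–Willis problems. Rates are in probability, under source conditions, for bounded and nondegenerate intensities. Let the residuals be mapped linearly into an infinite-dimensional Banach space $X$ and compared with a threshold that is monotone in the data and at least of the order of the noise level. We prove that the rate $((\log n)^a/n)^\theta$ can be attained at every smoothness, for two different safety factors, if and only if $a\ge2/q_X$, where $q_X$ is the infimum of the cotypes of $X$. For diagonal quadratic weights and truncated SVD, we also find the exact price of a vanishing relative change of the threshold. For diagonal weights independent of $n$, the attainable rates are described by an integral test.

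*Key words and phrases.* Adaptive estimation, cotype, discrepancy principle, lower bounds, Poisson inverse problems.

## 1. Introduction

Let $\mathcal K:H_1\to H_2=L^2(\mathcal Y,\mu)$ be an injective compact operator between real Hilbert spaces, with singular value decomposition (SVD) $\mathcal Kv_i=\sigma_iu_i$. The task is to estimate $f\in H_1$ from the points $Y_j$ of a Poisson process $\Pi_{ng}$ with intensity $ng$, where $g=\mathcal Kf\ge0$ and $n\to\infty$. Put $\tilde g=n^{-1}\Pi_{ng}$, $g_i=\langle g,u_i\rangle$ and

$$Z_i=\frac1n\sum_ju_i(Y_j)=g_i+n^{-1/2}\varepsilon_i,\qquad \hat V_i=\frac1n\sum_ju_i^2(Y_j).$$

The errors $\varepsilon_i$ are centred, with covariances $\langle g,u_iu_k\rangle$, and $\hat V_i$ is unbiased for $\operatorname{Var}\varepsilon_i$. A spectral filter $F_\alpha$ defines the estimators

$$\hat f_\alpha=\sum_it_i(\alpha)\sigma_i^{-1}Z_iv_i,\qquad t_i(\alpha)=\sigma_i^2F_\alpha(\sigma_i^2).$$

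A discrepancy principle (DP) selects the largest $\alpha$ whose residual is comparable with the noise. With weights $w_i\ge0$ and a safety factor $\tau>0$, the requirement is

$$\sum_iw_i\,(1-t_i(\alpha))^2Z_i^2\le\frac\tau n\sum_iw_i\hat V_i.\tag{1.1}$$

Mika and Szkutnik (2021) used $w_i=\sigma_i^2$. Szkutnik (2024) took $w_i=\sigma_i^{2\gamma}$. For suitable filters and a source condition of order $\nu$, he obtained the squared error $O_P(n^{-\nu/(\nu+\gamma+1)})$ for every $\tau>0$. When $\sigma_i\asymp i^{-b}$ and $g$ is bounded, any $\gamma>1/(2b)$ is allowed. The exponent therefore approaches, but never reaches, the minimax exponent

$$\theta=\theta(\nu)=\frac{2b\nu}{\kappa},\qquad\text{where }\ \kappa=\kappa(\nu)=2b\nu+2b+1.$$

Jahn (2021) has a similar gap in a model with repeated measurements.

Under white noise, exact rates have been reached in three ways. Blanchard and Mathé (2012) tune the weights to one smoothness class. Blanchard et al. (2018) and Stankewitz (2020) calibrate the threshold to within the fluctuations of the squared residual. Stankewitz also shows that power weights with $\gamma\ge1/(2b)$ are suboptimal, with a logarithmic loss at the critical exponent; this is the closest earlier lower bound. Finally, Jahn (2022) maximizes over discretization levels and allows every $\tau>1$. His rule amounts to a DP in the non-Hilbertian norm $\sup_m(m^{-1}\sum_{i\le m}x_i^2)^{1/2}$. Nguyen and Mücke (2026) use a related multiscale rule in kernel regression.

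We ask whether better weights, another filter or another norm could give exact adaptation while leaving some freedom in $\tau$. Under the assumptions of Section 2, the answer depends only on the cotype of the norm. A Hilbertian DP that is to work at every smoothness for even two values of $\tau$ must replace $n$ by $n/\log n$ in the rate. This remains true for weights that are non-diagonal and depend on $n$. In a general infinite-dimensional Banach space, the best exponent of $\log n$ is $2/q_X$.

The reason is that adaptation involves about $\log n$ frequency scales. Cotype $q$ forces the noise on a typical scale to be smaller than the total noise by a factor $(\log n)^{1/q}$. A signal on that scale can therefore exceed its own noise by this factor and still hide in the gap between two thresholds. The model for this argument is the fact that one-dimensional white noise belongs to the Besov space $B^{-1/2}_{2,q}$ only for $q=\infty$ (see Veraar, 2011). In our setting the norm is arbitrary, the scales are dependent, and changing the signal changes the noise.

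Section 2 states the results, and Section 3 verifies the assumptions in examples. Section 4 discusses the scope of the results. Proofs are in Section 5.

## 2. Discrepancy principles in general norms

Two assumptions on the operator are in force throughout.

**Assumption 1.** The measure $\mu$ is finite, the singular values are distinct, $\sigma_i\asymp i^{-b}$ with $b\ge1/2$, and $\|u_i\|_\infty\le Ci$.

**Assumption 2.** One has $u_1>0$ a.e., and

$$\int u_i^2u_1^{-1}\,d\mu\le C\log(i+1),\qquad \inf_i\int\min\{u_i^2,1\}\,u_1\,d\mu>0.$$

There are functions $\psi_k$, $k\ge1$, with $|\psi_k|\le1$ and $\inf_k\|u_1\psi_k\|>0$, such that

$$u_1\psi_k\in\operatorname{Span}\{u_{3k-1},u_{3k},u_{3k+1}\},\qquad\int\Big(\sum_kc_k\psi_k\Big)^2u_1\,d\mu\le C\sum_kc_k^2$$

for all finite sequences $(c_k)$.

Assumption 2 supplies perturbations of the signal $f_0=v_1/\sigma_1$, whose image is $u_1$, that keep the intensity nonnegative. For filters we use the $\gamma$-boundedness condition of Szkutnik (2024).

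**Assumption 3.** The functions $t_i$ are left-continuous and, for some $\gamma>1/(2b)$,

$$|t_i(\alpha)|\le C\min\{1,(\sigma_i^2/\alpha)^{(1+\gamma)/2}\}.\tag{2.1}$$

The filter has qualification $\nu_0\in(0,\infty]$: for each $\nu'\in(0,\nu_0)$, all $i$ and all small $\alpha$,

$$|1-t_i(\alpha)|\le C_{\nu'}(\alpha/\sigma_i^2)^{\nu'/2}.\tag{2.2}$$

This covers truncated SVD, where $t_i(\alpha)=I(\sigma_i^2\ge\alpha)$. It covers the Landweber and iterated Tikhonov filters if $b>1/2$, and their versions truncated at $\sigma_i^2\ge A\alpha$, for a fixed $A>0$, for every $b\geq 1/2$.

The smoothness classes are

$$\mathcal F_{\nu,R}=\Big\{f:\ \sum_i\sigma_i^{-2\nu}\langle f,v_i\rangle^2\le R^2,\quad0\le\mathcal Kf\le R,\quad\inf_i\langle\mathcal Kf,u_i^2\rangle\ge1/R\Big\}.$$

An estimator *attains the rate $r_n$ at $\nu$* if, for every $R$, its squared error is $O_P(r_n)$ uniformly on $\mathcal F_{\nu,R}$. For each $\nu$, the class contains $f_0$ when $R$ is large. No estimator attains a rate $o(n^{-\theta})$; the standard argument is recalled in Section 5.

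Let $X$ be a real Banach space and let $\Phi_n\in L^2(\mu;X)$ be deterministic. Define

$$A_nh=\int h\,\Phi_n\,d\mu\quad(h\in H_2),\qquad A_n\tilde g=\frac1n\sum_j\Phi_n(Y_j).$$

The noise level at $f_0$ is given by $\delta_n^2=E_{f_0}\|A_n(\tilde g-u_1)\|^2$.

**Definition 2.1.** A *DP in $X$* consists of maps $\Phi_n$ and statistics $\hat\delta_n\ge0$ such that

- **(D1)** $\hat\delta_n$ does not decrease when points are added to the sample;
- **(D2)** $\delta_n>0$, and $\delta_n=O_P(\hat\delta_n)$ under $f_0$.

It selects

$$\alpha_{n,\tau}=\sup\big\{\alpha\in(0,\sigma_1^2]:\ \|A_n(\tilde g-\mathcal K\hat f_\alpha)\|^2\le\tau\hat\delta_n^2\big\}\tag{2.3}$$

and returns $\hat f_{n,\tau}=\hat f_{\alpha_{n,\tau}}$. If the set in (2.3) is empty, it returns $0$.

We call the elements of this set *accepted*. For bounded $g$ we have $\sum_i\sigma_i^{2\gamma}Z_i^2<\infty$ a.s. Dominated convergence then shows that $\alpha\mapsto\hat f_\alpha$ is left-continuous, so $\alpha_{n,\tau}$ is accepted whenever the set is nonempty.

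The definition includes kernel mean discrepancies and $L^r$ distances, $r<\infty$, between cumulative intensities on an interval. Condition (D1) holds for deterministic thresholds. By Jensen's inequality it also holds for the statistic $\rho_n$ defined by

$$\rho_n^2=E_s\Big\|\frac1n\sum_js_j\Phi_n(Y_j)\Big\|^2,$$

where $E_s$ averages over independent random signs $s_j$.

A DP is *diagonal* if $X=\ell_2$, $\Phi_n=(\sqrt{w_i}\,u_i)_i$ and $\hat\delta_n=\rho_n$. The weights may depend on $n$, and $0<W:=\sum_iw_i<\infty$. This is the rule (1.1). Whenever $u_1/2\le g\le C$,

$$\mathrm P(n\hat\delta_n^2\ge cW)\to1\quad\text{for some }c>0.\tag{2.4}$$

Indeed, $n\hat\delta_n^2\ge n^{-1}\sum_j\sum_iw_i\min\{u_i^2(Y_j),1\}$, and this variable has mean of order $W$ and variance $O(W^2/n)$. Since $\delta_n^2\le CW/n$, condition (D2) is automatic for diagonal weights.

The space $X$ has *cotype* $q\in[2,\infty)$ if

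$$\Big(\sum_k\|x_k\|^q\Big)^{1/q}\le C_X\,E\Big\|\sum_ks_kx_k\Big\|$$

for all finite families $(x_k)$ in $X$. Let $q_X$ be the infimum of such $q$, with $q_X=\infty$ if there is none. Hilbert spaces have cotype $2$, and $q_X=\max\{2,r\}$ for $X=L^r[0,1]$.

**Theorem 2.2.** *Let Assumptions 1–3 hold, and consider a DP in a space of cotype $q<\infty$. For any $0<\nu_1<\nu_2$ there is $\omega=\omega(\nu_1,\nu_2,b,\gamma)>0$ with the following property. Suppose that, for some $\tau_1>0$,*

$$\limsup_{n\to\infty}\mathrm P_{f_0}\big(\|\hat f_{n,\tau_1}-f_0\|^2\le n^{\omega-1}\big)>0.\tag{2.5}$$

*Then, for every $\tau>\tau_1$:*

1. *at Lebesgue-almost every $\nu\in[\nu_1,\nu_2]$, the estimator $\hat f_{n,\tau}$ attains no rate $o\big(((\log n)^{2/q}/n)^\theta\big)$;*
2. *it attains the rate $n^{-\theta}$ at no more than countably many $\nu\in[\nu_1,\nu_2]$.*

*For truncated SVD, all sufficiently large $\tau_1$ satisfy (2.5) for every $\omega>0$.*

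Condition (2.5) asks only that the DP should not always fail on a signal with a single nonzero coefficient. The lower bound is matched in every infinite-dimensional space.

**Theorem 2.3.** *Let Assumptions 1 and 2 hold and let $\dim X=\infty$. There is a DP in $X$, with $\hat\delta_n=\rho_n$, for which truncated SVD attains the rate $((\log n)^{2/q_X}/n)^\theta$ at every $\nu>0$ and for every $\tau>1$.*

**Corollary 2.4.** *Let Assumptions 1 and 2 hold, let $\dim X=\infty$ and let $a\ge0$. The following are equivalent:*

1. *Some DP in $X$, with some filter satisfying Assumption 3, attains the rate $((\log n)^a/n)^\theta$ at every $\nu>0$ for two different values of $\tau$.*
2. *Some DP in $X$ does so with truncated SVD for every $\tau>1$.*
3. *$a\ge2/q_X$.*

*In particular, (1) holds with the minimax rate if and only if $X$ has no finite cotype.*

Indeed, Theorem 2.3 gives (3)⇒(2), and (2)⇒(1) is trivial. Under (1), the smaller value of $\tau$ satisfies (2.5) for every $\omega>0$, because $\theta(\nu)\to1$ as $\nu\to\infty$. If $a<2/q_X$, Theorem 2.2 with $q$ slightly larger than $q_X$ gives a contradiction.

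One value of $\tau$ would not suffice in (1). The next theorem shows this, and finds the price as the two values approach each other.

**Theorem 2.5.** *Let Assumptions 1 and 2 hold and use truncated SVD. For $\eta_n\in(0,1/2]$ put*

$$\Lambda_n=\max\Big\{4,\ \frac{\log n}{\log(1/\eta_n)}\Big\}.$$

1. *The diagonal DP with $w_i=i^{-1+1/\Lambda_n}I(i\le n)$ attains the rate $(\Lambda_n/n)^\theta$ at every $\nu>0$, for every sequence $\tau_n\in[1,1+\eta_n]$.*
2. *Suppose that $\Lambda_n\to\infty$. Take any diagonal DP and any sequence $\tau_n$ bounded away from $0$. If $\hat f_{n,\tau_n}$ attains a rate $n^{-\theta(\bar\nu)+o(1)}$ at some $\bar\nu>0$, then, at almost every $\nu\in(0,\bar\nu)$, the estimator $\hat f_{n,(1+\eta_n)\tau_n}$ attains no rate $o((\Lambda_n/n)^\theta)$.*

The choice $\eta_n=n^{-1/4}$ gives exact adaptation at $\tau=1$. This case is a Poisson analogue, in probability, of Corollary 2.3 in Stankewitz (2020).

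Finally, we return to the setting of Szkutnik (2024), in which neither the weights nor the signal depend on $n$.

**Theorem 2.6.** *Let Assumptions 1 and 2 hold. Let $L:[1,\infty)\to[1,\infty)$ be nondecreasing, with $L(2x)\le CL(x)$, and put $r_n=(L(\log n)/n)^\theta$.*

1. *If $\int_1^\infty dx/L(x)<\infty$, then truncated SVD with the diagonal DP $w_i=1/(iL(1+\log i))$ attains the rate $r_n$ at every $\nu>0$, for every $\tau>0$.*
2. *Let the integral diverge. Take any $\nu>0$, any diagonal DP with weights independent of $n$, and any filter satisfying Assumption 3 with $\nu_0>\nu+1+1/(2b)$. Then there is a fixed $f\in\bigcup_R\mathcal F_{\nu,R}$ such that $\|\hat f_{n,\tau}-f\|^2$ is not $O_P(r_n)$ for any $\tau>0$.*

Fixed summable weights can thus achieve $(\log n\,(\log\log n)^{1+\epsilon}/n)^\theta$ for each $\epsilon>0$. They cannot achieve it with $\epsilon=0$, even when $\nu$ is known.

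## 3. Examples

For the two stereological problems we use the dominating measures and SVDs given in Szkutnik (2024, Sec. 3). They go back to Dudek and Szkutnik (2008) and Johnstone and Silverman (1991).

In the Spektor–Lord–Willis problem, $d\mu=y\,dy$ on $[0,1]$ and

$$\sigma_i=\frac2{\pi(2i-1)},\qquad u_i(y)=2\cos\big((i-\tfrac12)\pi y^2\big),$$

so $b=1$. The functions $\psi_k(y)=\cos(3k\pi y^2)$ are orthogonal in $L^2(\mu)$, and $u_1\psi_k=(u_{3k}+u_{3k+1})/2$.

In Wicksell's problem, $\sigma_i$ is proportional to $i^{-1/2}$. Substituting $y=\cos x$, $0<x<\pi/2$, gives

$$d\mu=\frac4\pi\sin^2x\,dx,\qquad u_i=\frac{\sin2ix}{\sin x},\qquad|u_i|\le2i.$$

The functions $\psi_k=\cos6kx$ are orthogonal in $L^2(dx)$, and $u_1\psi_k=(u_{3k+1}-u_{3k-1})/2$.

In both problems, orthogonality and the boundedness of $u_1$ give the last inequality in Assumption 2. A change of variable gives

$$\int u_i^2u_1^{-1}\,d\mu\le C\int_0^1\min\{1,ix\}^2\,\frac{dx}x\le C\log(i+1).$$

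Moreover, $\min\{u_i^2,1\}$ dominates $\cos^2((i-\frac12)\pi y^2)$ in the first problem and $\sin^22ix$ in the second. By the Riemann–Lebesgue lemma, $\inf_i\int\min\{u_i^2,1\}\,g\,d\mu>0$ for every nonzero bounded $g\ge0$. Hence Assumptions 1 and 2 hold. Also, every nonzero signal that satisfies the source condition and has a bounded nonnegative image lies in some $\mathcal F_{\nu,R}$.

In both problems $|v_i|\le Ci^{3/2}v_1$. The perturbations $\mathcal K^{-1}h$ at level $l$ used in Section 5 are therefore bounded in absolute value by $C2^{(2-b\nu)l}v_1$. For $b\nu>2$, the lower bounds thus hold even if $f$ itself is required to be nonnegative.

An example for arbitrary $b\ge1/2$ is $\mathcal K=(I-d^2/dy^2)^{-b/2}$ on $L^2[0,1]$ with Neumann boundary conditions. Here $u_1=1$, and one can take $\psi_k=u_{3k}/\sqrt2$.

## 4. Discussion and conclusions

Under our assumptions, the power loss in the weighted DP can be reduced to a logarithmic one. Removing the logarithm at every smoothness requires either a norm without finite cotype or a single, precisely chosen safety factor. For diagonal weights and truncated SVD, Theorem 2.5 quantifies this precision. A relative tolerance $n^{-o(1)}$ in the threshold already rules out exact adaptation on any interval of smoothness, however short.

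The weights in Theorem 2.5 correspond to $\gamma=(1-1/\Lambda_n)/(2b)$ in the notation $w_i=\sigma_i^{2\gamma}$. They lie below the critical exponent, where the noise level would be infinite without the truncation at $i=n$.

Our lower bounds also apply to the mean squared error, by Markov's inequality. The upper bounds are proved only in probability and only for truncated SVD. Condition (2.5) may fail for filters of low qualification, and Theorem 2.2 then makes no assertion; Theorem 2.6 covers such filters for fixed diagonal weights, in its stated range of $\nu$. Weights that depend on the data or on $\alpha$ fall outside Definition 2.1.

## 5. Proofs

We use three results from Banach space theory; see Diestel et al. (1995, Chs. 12, 14 and 19). The first two are due to Maurey and Pisier (1976). Throughout, $\xi_k$ are independent standard Gaussian variables and $s_k$ are independent random signs.

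- **(F1)** If $X$ has finite cotype, then $E\|\sum_k\xi_kx_k\|\asymp E\|\sum_ks_kx_k\|$, with constants depending only on $X$.
- **(F2)** If $\dim X=\infty$, then every $\ell_{q_X}^d$ embeds in $X$ with distortion arbitrarily close to $1$.
- **(F3)** (Dvoretzky's theorem.) For $2\le q\le\infty$ and $\epsilon>0$, the space $\ell_2^d$ embeds with distortion at most $1+\epsilon$ in $\ell_q^{d'}$ when $d'$ is large.

Moment formulas for Poisson integrals and U-statistics can be found in Last and Penrose (2018, Chs. 4 and 12).

### Test signals

For $l\ge0$ let

$$I_l=\{k:2^l\le k<2^{l+1}\},\qquad m_l=3\cdot2^l-2,\qquad B_l=\{i:m_l<i\le m_{l+1}\}.$$

A *bump* of level $l$ and height $z$ is a function $h=z\sum_{k\in I_l}e_ku_1\psi_k$, where $e_k=\pm1$. By Assumption 2, its summands involve disjoint sets of singular functions. Its coefficients $h_i=\langle h,u_i\rangle$ vanish outside $B_l$, and

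$$|h_i|\le z,\quad|h|\le2^lzu_1,\quad\|\mathcal K^{-1}h\|^2\asymp z^22^{(2b+1)l},\quad\sum_i\sigma_i^{-2\nu-2}h_i^2\asymp z^22^{\kappa l}.\tag{5.1}$$

Suppose that $g\le C$, that $g_i=h_i$ on $B_l$, and that $nz^2$ is bounded away from $0$. Then $E\sum_{i\in B_l}\sigma_i^{-2}Z_i^2\le C\|\mathcal K^{-1}h\|^2$. Projecting onto the coordinates in $B_l$ gives, simultaneously for all $\alpha$,

$$\|\hat f_\alpha-f\|\ge\|\mathcal K^{-1}h\|\Big(1-O_P(1)\max_{i\in B_l}|t_i(\alpha)|\Big).\tag{5.2}$$

Given $\nu\in[\nu_1,\nu_2]$, $c\in(0,1]$ and $1\le\Lambda_n=O(\log n)$, set

$$l=l_n(\nu)=\lfloor\kappa^{-1}\log_2(n/\Lambda_n)\rfloor,\quad z=c\sqrt{\Lambda_n/n},\quad p=2^lz,\quad f_n=(1+p)f_0+\mathcal K^{-1}h.\tag{5.3}$$

Since $\kappa>2$, there is $\omega_0=\omega_0(\nu_1,\nu_2,b)>0$ such that, for large $n$,

$$p\le n^{-\omega_0},\qquad n^{\omega_0}\le2^l\le n^{1/2-\omega_0}.\tag{5.4}$$

By (5.1), $u_1\le\mathcal Kf_n\le(1+2p)u_1$. Also, for large $n$, $f_n\in\mathcal F_{\nu,R}$ and

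$$\|\mathcal K^{-1}h\|^2\asymp c^2(\Lambda_n/n)^\theta,\tag{5.5}$$

where $R$ and the implied constants do not depend on $c$ or $\Lambda_n$.

For $\Lambda_n=1$, changing one sign $e_k$ changes the law of the data by at most $Cc^2$ in Kullback–Leibler divergence. By Assouad's lemma, any estimator misidentifies a fixed fraction of the signs with probability bounded below, for some choice of signs. This excludes rates $o(n^{-\theta})$.

We couple the samples under $f_0$ and $f_n$ by superposition. The function $g^+=pu_1+h$ satisfies $0\le g^+\le2pu_1$. Adding an independent process $\Pi_{ng^+}$ to a sample under $f_0$ gives a sample under $f_n$, whose statistics we mark with a prime. With $\zeta=n^{-1}\Pi_{ng^+}-g^+$ and $\zeta_i=\langle\zeta,u_i\rangle$,

$$Z_i'=Z_i+pI(i=1)+h_i+\zeta_i,\qquad E\zeta_i^2\le Cp/n,\qquad\hat\delta_n'\ge\hat\delta_n.\tag{5.6}$$

Each level set of $\nu\mapsto l_n(\nu)$ in $[\nu_1,\nu_2]$ has length at most $C/\log n$. Integration over $\nu$ and Fatou's lemma therefore give, for numbers $x_{n,l}\ge0$ and along any given subsequence of $n$,

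$$\sum_lx_{n,l}=O(\log n)\quad\Longrightarrow\quad\liminf_nx_{n,l_n(\nu)}<\infty\ \text{ for a.e. }\nu\in[\nu_1,\nu_2].\tag{5.7}$$

### The cotype lower bound

**Lemma 5.1.** *Let $f=f_0$ and $M_n=o(\sqrt n)$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$ and all $d_i\ge0$,*

$$\mathrm P\Big(n\sum_{i=2}^{M_n}d_iZ_i^2<c_\epsilon\sum_{i=2}^{M_n}d_i\Big)\le\epsilon.$$

*Proof.* For $2\le i\le M_n$, the variable $\sqrt nZ_i$ is a centred Poisson integral. Its variance is bounded and bounded away from $0$, and its jumps are at most $CM_n/\sqrt n\to0$ in absolute value. It is therefore asymptotically normal, uniformly in $i$. Hence $\max_i\mathrm P(nZ_i^2<2c_\epsilon)\le\epsilon/2$ for small $c_\epsilon$ and large $n$. On the event in the lemma, the indices with $nZ_i^2<2c_\epsilon$ carry more than half of $\sum_id_i$. Markov's inequality completes the proof. □

The sensitivity of the norm at level $l$, relative to the total noise, is measured by

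$$a_{n,l}=\frac1{\sqrt n\,\delta_n}\min_{e_k=\pm1}\Big\|\sum_{k\in I_l}e_kA_n(u_1\psi_k)\Big\|.$$

**Lemma 5.2.** *Let $X$ have cotype $q<\infty$. With $C$ independent of $n$ and $\Phi_n$:*

1. *$\|A_nu_i\|\le C\sqrt{n\log(i+1)}\;\delta_n$;*
2. *$E\|A_n\zeta\|\le Cp^{1/q}\delta_n$ if $p\le1/2$;*
3. *$\sum_{l:\,2^{l+1}\le\sqrt n}a_{n,l}^q\le C$.*

*Proof.* We work under $f_0$.

(1) The covariance formula for Poisson integrals gives

$$A_nu_i=nE\big[\langle\tilde g-u_1,u_i/u_1\rangle\,A_n(\tilde g-u_1)\big].$$

The scalar factor has variance $n^{-1}\int u_i^2u_1^{-1}d\mu$. Apply the Cauchy–Schwarz inequality and Assumption 2.

(2) Let $K=\lfloor1/(2p)\rfloor$. Since $Kg^+\le u_1$, the variable $A_n(\tilde g-u_1)$ is distributed as a sum of independent copies $G_1,\dots,G_K$ of $A_n\zeta$ and an independent centred remainder. By Jensen's inequality, the sum of any subfamily of the $G_k$ has expected norm at most $\delta_n$. Jensen's inequality and cotype now give

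$$K^{1/q}E\|A_n\zeta\|\le E\Big(\sum_k\|G_k\|^q\Big)^{1/q}\le C_XE\Big\|\sum_ks_kG_k\Big\|\le2C_X\delta_n.$$

(3) Put $M=\lfloor\sqrt n\rfloor$ and $x_k=A_n(u_1\psi_k)$. Let $\Psi$ be the matrix with entries $\Psi_{jk}=\psi_k(Y_j)$, $k\le M$. Assumption 2 gives $\|E\Psi^\top\Psi\|\le Cn$ in operator norm. Each entry of $\Psi^\top\Psi$ has variance at most $Cn$. Bounding the centred matrix by its Hilbert–Schmidt norm, we get

$$E\|\Psi\|^2\le Cn+CM\sqrt n\le C'n.$$

The signed process $\sum_js_j\delta_{Y_j}$ is the difference of two independent Poisson processes with intensity $nu_1/2$. After centring, each contributes at most $\delta_n$ to the $L^2$ norm of $n^{-1}\sum_js_j\Phi_n(Y_j)$, by Jensen's inequality. Thus $E\rho_n^2\le4\delta_n^2$.

By Campbell's formula, $x_k=E[n^{-1}\sum_j\psi_k(Y_j)\Phi_n(Y_j)]$. Given the sample, $\Psi\xi$ is a Gaussian vector with covariance at most $\|\Psi\|^2I$. Increasing a Gaussian covariance cannot decrease the expectation of a convex function. Using Jensen's inequality, this comparison and (F1), we obtain

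$$\begin{aligned}E\Big\|\sum_{k\le M}\xi_kx_k\Big\|&\le E\Big\|\frac1n\sum_j(\Psi\xi)_j\Phi_n(Y_j)\Big\|\le E\Big[\|\Psi\|\,\Big\|\frac1n\sum_j\xi_j\Phi_n(Y_j)\Big\|\Big]\\&\le CE\big[\|\Psi\|\rho_n\big]\le C'\sqrt n\,\delta_n.\end{aligned}$$

By (F1), the same bound holds for $E\|\sum_{k\le M}s_kx_k\|$.

The block sums $\sum_{k\in I_l}s_kx_k$ are independent and symmetric, and their norms are at least $\sqrt n\,\delta_na_{n,l}$. Apply the cotype inequality to them and take expectations:

$$\sqrt n\,\delta_n\Big(\sum_{l:\,2^{l+1}\le\sqrt n}a_{n,l}^q\Big)^{1/q}\le C_XE\Big\|\sum_{k\le M}s_kx_k\Big\|\le C\sqrt n\,\delta_n.\qquad\square$$

**Proof of Theorem 2.2.** Since $b(1+\gamma)>b+1/2\ge1$, we can fix $\chi$ with $1<\chi<b(1+\gamma)$. Choose $\omega\in(0,1/4)$ so small that

$$3\omega(1+\gamma)<\omega_0\min\{1,\chi-1\}.$$

Let $\Omega_n$ be the event in (2.5). Restrict $n$ to a subsequence on which $\mathrm P(\Omega_n)\ge\pi_0>0$, and write $\alpha_1=\alpha_{n,\tau_1}$ for the parameter selected under $f_0$. For large $n$, the estimator is nonzero on $\Omega_n$, so $\alpha_1$ exists and is accepted there.

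*Step 1: control of $\alpha_1$.* Let $i=\lceil n^{\omega/b}\rceil=o(\sqrt n)$, so that $\sigma_i^2\asymp n^{-2\omega}$. If $\alpha_1<n^{-3\omega}$, then $t_i(\alpha_1)\ge1/2$ by (2.2), and the squared error is at least $Z_i^2/(4\sigma_i^2)$. On $\Omega_n$ this forces $nZ_i^2\le Cn^{-\omega}$, which has probability $o(1)$ by Lemma 5.1.

Also, $|t_1(\alpha_1)Z_1-1|\le\sigma_1n^{(\omega-1)/2}$ on $\Omega_n$, and $Z_1=1+O_P(n^{-1/2})$. After removing a set of probability $o(1)$ from $\Omega_n$, we therefore have

$$\alpha_1\ge n^{-3\omega},\qquad|1-t_1(\alpha_1)|\le Cn^{(\omega-1)/2}\quad\text{on }\Omega_n.\tag{5.8}$$

*Step 2: the effect of a bump on the residual.* Take $f_n$ from (5.3), with signs that attain the minimum in $a_{n,l}$. Let $D$ and $D'$ be the residuals $A_n(\tilde g-\mathcal K\hat f_\alpha)$ of the two coupled samples, both evaluated at $\alpha=\alpha_1$. By (5.6),

$$D'-D=A_nh+A_n\zeta+p(1-t_1(\alpha_1))A_nu_1-\sum_it_i(\alpha_1)(h_i+\zeta_i)A_nu_i.$$

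The first term has norm $c\sqrt{\Lambda_n}\,a_{n,l}\delta_n$. The second is $o_P(\delta_n)$ by Lemma 5.2(2). On $\Omega_n$, the third has norm at most $Cpn^{\omega/2}\delta_n=o(\delta_n)$.

For the fourth term, (2.1), (5.8) and Lemma 5.2(1) give

$$|t_i(\alpha_1)|\,\|A_nu_i\|\le Cn^{3\omega(1+\gamma)/2}\,i^{-\chi}\sqrt n\,\delta_n\quad\text{on }\Omega_n.$$

By (5.1), (5.4), (5.6) and the choice of $\omega$, its norm on $\Omega_n$ is at most

$$Cn^{3\omega(1+\gamma)/2}\Big(\sqrt{\Lambda_n}\,2^{-(\chi-1)l}+O_P(\sqrt p)\Big)\delta_n=o_P(\delta_n).$$

Consequently, on $\Omega_n$,

$$\|D'\|\le\sqrt{\tau_1}\,\hat\delta_n+\big(c\sqrt{\Lambda_n}\,a_{n,l}+o_P(1)\big)\delta_n.$$

*Step 3: the bump is missed.* By (D2), there is $K$ such that $\mathrm P(\delta_n>K\hat\delta_n)\le\pi_0/2$ for large $n$. Suppose that, along a further subsequence,

$$c\sqrt{\Lambda_n}\,a_{n,l}\le\frac{\sqrt\tau-\sqrt{\tau_1}}{2K}.\tag{5.9}$$

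Then, with probability at least $\pi_0/2-o(1)$, the event $\Omega_n$ occurs and $\|D'\|\le\sqrt\tau\,\hat\delta_n\le\sqrt\tau\,\hat\delta_n'$. In that case $\alpha'_{n,\tau}\ge\alpha_1\ge n^{-3\omega}$.

For $i\in B_l$ we have $\sigma_i^2n^{3\omega}\le Cn^{3\omega-\omega_0}\to0$. Hence (2.1), (5.2) and (5.5) give

$$\mathrm P_{f_n}\big(\|\hat f_{n,\tau}-f_n\|^2\ge c_\nu c^2(\Lambda_n/n)^\theta\big)\ge\pi_0/2-o(1),\tag{5.10}$$

where $c_\nu>0$ does not depend on $c$ or $\Lambda_n$.

*Step 4: the choice of $\nu$.* For assertion (1), take $\Lambda_n=(\log n)^{2/q}$. By Lemma 5.2(3), we may apply (5.7) to $x_{n,l}=a_{n,l}^q\log n$, over the levels with $2^{l+1}\le\sqrt n$. For almost every $\nu$, the sequence $\sqrt{\Lambda_n}\,a_{n,l_n(\nu)}$ then has a bounded subsequence. Thus (5.9) holds for a small fixed $c$, and (5.10) proves (1).

For assertion (2), take $c=1$ and $\Lambda_n\equiv\Lambda\in\mathbb N$. Distinct values of $\nu$ have distinct levels $l_n(\nu)$ for large $n$. By Lemma 5.2(3), the sum of $\liminf_na_{n,l_n(\nu)}^q$ over any finite set of $\nu$ is at most $C$. So, outside a countable set of $\nu$, this lower limit is zero for all $\Lambda\in\mathbb N$. For such $\nu$, (5.10) holds along a subsequence for every $\Lambda$, with the same $R$ and $\pi_0$. The rate $n^{-\theta}$ is therefore not attained.

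Finally, consider truncated SVD under $f_0$. The residual at $\alpha=\sigma_1^2$ equals $A_n(\tilde g-u_1)-(Z_1-1)A_nu_1$. Its norm is $O_P(\hat\delta_n)$ by Lemma 5.2(1) and (D2). For large $\tau_1$, this $\alpha$ is accepted with probability at least $1/2$ for large $n$. The squared error is then $(Z_1-1)^2/\sigma_1^2=O_P(1/n)$, which gives (2.5). □

### Upper bounds and diagonal weights

For truncated SVD, write $\alpha_{n,\tau}=\sigma_{\hat m}^2$, so that $\hat m$ is the smallest accepted number of components. In the proofs of upper bounds, all stochastic bounds are uniform on $\mathcal F_{\nu,R}$. On this class, $\sum_{i>m}g_i^2\le Cm^{1-\kappa}$.

**Lemma 5.3.** *Let $1\le\Lambda_n\le n$ and $m^\circ=\lceil(n/\Lambda_n)^{1/\kappa}\rceil$. If*

$$\hat m=O_P(n^{1/\kappa})\qquad\text{and}\qquad\sum_{\hat m<i\le m^\circ}Z_i^2=O_P(m^\circ\Lambda_n/n),$$

*then the squared error of truncated SVD is $O_P((\Lambda_n/n)^\theta)$.*

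*Proof.* Since $g_i^2\le2Z_i^2+2\varepsilon_i^2/n$, the squared error is at most

$$\frac1n\sum_{i\le\hat m}\frac{\varepsilon_i^2}{\sigma_i^2}+\frac2{\sigma_{m^\circ}^2}\Big(\sum_{\hat m<i\le m^\circ}Z_i^2+\frac1n\sum_{i\le m^\circ}\varepsilon_i^2\Big)+R^2\sigma_{m^\circ}^{2\nu}.$$

As $E\varepsilon_i^2\le R$, the first term is $O_P(n^{-\theta})$ and the others are $O_P((\Lambda_n/n)^\theta)$. □

**Proof of Theorem 2.3.** Put $q=q_X$ and $\Lambda_n=(\log n)^{2/q}$, and choose $J$ with $2^J\asymp\sqrt n/\log n$. For a sequence $x$, define

$$U_l(x)=2^{-l}\sum_{i\in B_l}x_i^2,\qquad N(x)^2=\big\|(U_l(x))_{0\le l\le J}\big\|_{\ell_{q/2}}.$$

For $q=\infty$ this is a dyadic version of the norm implicit in Jahn (2022). On the coordinates $1<i\le m_{J+1}$, the norm $N$ is an $\ell_q$-sum of Euclidean norms. By (F2) and (F3), there is a linear map $T_n$ into $X$ with $N(x)\le\|T_nx\|\le(1+1/n)N(x)$. Set $\Phi_n(y)=T_n((u_i(y))_i)$ and $\hat\delta_n=\rho_n$.

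Let $\varepsilon_i^*=n^{-1/2}\sum_js_ju_i(Y_j)$. The variables $U_l(\varepsilon)$ and $U_l(\varepsilon^*)$ both have mean

$$V_l=2^{-l}\sum_{i\in B_l}\langle g,u_i^2\rangle\in[3/R,3R].$$

By the fourth-moment formula for Poisson integrals, both have variance

$$2^{-2l}\Big(2\sum_{i,k\in B_l}\langle g,u_iu_k\rangle^2+\frac1n\int\Big(\sum_{i\in B_l}u_i^2\Big)^2g\,d\mu\Big)\le C\Big(2^{-l}+\frac{2^{2l}}n\Big).$$

Here we used Bessel's inequality and $\sum_{i\in B_l}u_i^2\le C2^{3l}$. So, if $U_l$ denotes any of $U_l(\varepsilon)$, $U_l(\varepsilon^*)$ and $E_sU_l(\varepsilon^*)$, then

$$E\sum_{l=k}^J|U_l-V_l|\le C\big(2^{-k/2}+1/\log n\big).\tag{5.11}$$

Taking $k=0$ shows that $E\hat\delta_n^2$ and $\delta_n^2$ are $O(\Lambda_n/n)$.

Now let $k$ be the least integer with $2^k\ge Kn^{1/\kappa}$, where $K$ is a constant. Put $V=\|(V_l)_{k\le l\le J}\|_{\ell_{q/2}}$. Since $\kappa>2$, we have $J-k\asymp\log n$, so $V\asymp\Lambda_n$ and $V\ge3/R$. Jensen's inequality and (5.11) give

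$$n\hat\delta_n^2\ge\big\|(E_sU_l(\varepsilon^*))_{k\le l\le J}\big\|_{\ell_{q/2}}=V+o_P(1).$$

In particular, (D2) holds. By the triangle inequality and (5.11),

$$\sqrt n\,N\big((Z_iI(i>m_k))_i\big)\le\sqrt V+o_P(1)+\Big(n2^{-k}\sum_{i>m_k}g_i^2\Big)^{1/2}\le\sqrt V+o_P(1)+CK^{-\kappa/2}.$$

For $\tau>1$ and large $K$, it follows that $\mathrm P(\hat m\le m_k)\to1$.

At $\hat m$, every block $l\le J$ of the residual satisfies $U_l((Z_iI(i>\hat m))_i)\le\tau\hat\delta_n^2$. Summing over the blocks that meet $[1,m^\circ]$ gives

$$\sum_{\hat m<i\le m^\circ}Z_i^2\le2m^\circ\tau\hat\delta_n^2=O_P(m^\circ\Lambda_n/n).$$

Lemma 5.3 applies. □

**Proof of Theorem 2.5.** (1) Put $\beta=1/\Lambda_n\le1/4$, and note that $\eta_nn^\beta\le1$. The index $m$ is accepted exactly when $Q_m\le G_m$, where

$$Q_m=\sum_{i>m}w_i(nZ_i^2-\hat V_i),\qquad G_m=\sum_{i\le m}w_i\hat V_i+(\tau_n-1)\sum_iw_i\hat V_i.$$

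The diagonal terms cancel in $Q_m$, which is the Poisson U-statistic

$$Q_m=\frac1n\sum_{j\ne j'}\sum_{i>m}w_iu_i(Y_j)u_i(Y_{j'}).$$

Its mean is $\bar Q_m=n\sum_{i>m}w_ig_i^2\le Cnm^{\beta-\kappa}$, and

$$\operatorname{Var}Q_m\le2R^2\sum_{i>m}w_i^2+4Rn\sum_{i>m}w_i^2g_i^2\le\frac Cm\,(m^\beta+\bar Q_m)^2.$$

Hence, as $m\to\infty$,

$$Q_m=\bar Q_m+o_P(m^\beta+\bar Q_m).\tag{5.12}$$

First take $m=\lceil Kn^{1/\kappa}\rceil$. The sum $\sum_{i\le m}\hat V_i$ has mean at least $m/R$ and variance at most $Cm^4/n=o(m^2)$. Thus $G_m\ge m^\beta/(2R)$ with probability tending to one, while $\bar Q_m\le CK^{-\kappa}m^\beta$. For large $K$, (5.12) gives $\mathrm P(\hat m\le m)\to1$.

Next take $m=m^\circ$. Since $\sum_{i\le m}i^{\beta-1}\le m^\beta/\beta$,

$$EG_m\le R(m^\beta+\eta_nn^\beta)/\beta\le2Rm^\beta\Lambda_n.$$

By (5.12), $\mathrm P(Q_m\ge-m^\beta)\to1$. On $\{\hat m<m\}$, acceptance of $\hat m$ gives

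$$nm^{\beta-1}\sum_{\hat m<i\le m}Z_i^2\le n\sum_{\hat m<i\le m}w_iZ_i^2\le G_m-Q_m\le O_P(m^\beta\Lambda_n).$$

Lemma 5.3 proves (1).

(2) Fix $0<\nu_1<\nu_2<\nu_*<\bar\nu$ and put $m_*=\lceil n^{1/\kappa(\nu_*)}\rceil$. Let $\hat m$ be selected under $f_0$ with the factor $\tau_n$. If $\hat m\ge m_*$, the squared error is at least $\sum_{2\le i\le m_*}\sigma_i^{-2}Z_i^2$. By Lemma 5.1, this sum is at least of order $n^{-\theta(\nu_*)}$ in probability. Since $\theta(\nu_*)<\theta(\bar\nu)$, the hypothesis implies $\mathrm P(\hat m<m_*)\to1$.

For levels with $m_l\ge m_*$, put

$$S_l=\eta_nW+\sum_{m_*<i\le m_l}w_i,\qquad d_l=S_{l+1}-S_l=\sum_{i\in B_l}w_i.$$

Telescoping gives, for large $n$,

$$\sum_l\Lambda_n\log(1+d_l/S_l)\le\Lambda_n\log(1+1/\eta_n)\le2\log n.$$

By (5.7), for almost every $\nu\in[\nu_1,\nu_2]$ there is a subsequence along which $\Lambda_nd_l\le CS_l$ at $l=l_n(\nu)$. Fix such a $\nu$ and subsequence.

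On $\{\hat m<m_*\}$ we have $\sum_{i>m_*}w_iZ_i^2\le\tau_n\hat\delta_n^2$. By (2.4) and Lemma 5.1, there is $c_1>0$ such that, with probability at least $3/4$ for large $n$,

$$(1+\eta_n)\tau_n\hat\delta_n^2-\sum_{i>m_l}w_iZ_i^2\ge\eta_n\tau_n\hat\delta_n^2+\sum_{m_*<i\le m_l}w_iZ_i^2\ge\frac{c_1S_l}n.\tag{5.13}$$

Take $f_n$ from (5.3), with any signs. The assumption $\Lambda_n\to\infty$ means that $\eta_n=n^{-o(1)}$, so $\sqrt p=o(\eta_n)$ by (5.4). For $i\ge2$ we have $EZ_i^2\le C/n$. By (5.6) and the Cauchy–Schwarz inequality,

$$E\sum_{i>m_l}w_i\,|Z_i'^2-Z_i^2|\le\frac Cn\big(c\Lambda_nd_l+\sqrt p\,W\big)\le C'(c+o(1))\frac{S_l}n.$$

For small fixed $c$, Markov's inequality shows that the sum on the left is below $c_1S_l/n$ with probability at least $3/4$. Combine this with (5.13) and $\hat\delta_n'\ge\hat\delta_n$. With probability at least $1/2$, the index $m_l$ is accepted for the enlarged sample with the factor $(1+\eta_n)\tau_n$. The estimator then vanishes on $B_l$, so its squared error is at least $\|\mathcal K^{-1}h\|^2\asymp(\Lambda_n/n)^\theta$.

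Countably many intervals $[\nu_1,\nu_2]$ cover $(0,\bar\nu)$, which completes the proof. □

**Proof of Theorem 2.6.** (1) The weights are decreasing and summable. Hence $\hat\delta_n^2=O_P(1/n)$. Also, $n\hat\delta_n^2\ge w_1\hat V_1\ge w_1/(2R)$ with probability tending to one. For $m=\lceil n^{1/\kappa}\rceil$,

$$nE\sum_{i>m}w_iZ_i^2\le R\sum_{i>m}w_i+\frac C{L(1+\log m)}\to0.$$

Thus $\mathrm P(\hat m\le m)\to1$ for every $\tau>0$. With $\Lambda_n=L(\log n)$,

$$\sum_{\hat m<i\le m^\circ}Z_i^2\le\tau\hat\delta_n^2/w_{m^\circ}=O_P(m^\circ\Lambda_n/n).$$

The doubling condition makes $L$ polynomially bounded, so $\Lambda_n\le n$ for large $n$, and Lemma 5.3 applies.

(2) The numbers $d_l=\sum_{i\in B_l}w_i$ are summable, while $\sum_l1/L(l)=\infty$. Hence $\liminf_ld_lL(l)=0$. Fix $\nu'$ with $\kappa/(2b)<\nu'<\nu_0$. For levels $1\le l_1<l_2<\cdots$, define

$$z_j=j^{-1}2^{-\kappa l_j/2},\qquad n_j=\lceil j^{3/\theta}L(l_j)2^{\kappa l_j}\rceil,\qquad\alpha_j=n_j^{-1/\nu'},$$

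and put $n_0=1$. Let $h^{(j)}$ be a bump of level $l_j$ and height $z_j$, and let $g^{(j)}=u_1+\sum_{k<j}h^{(k)}$. Choose the levels recursively so that

$$2^{l_j}z_j\le2^{-j-1},\qquad n_{j-1}z_j^2\le1/j,\qquad n_jz_j^2d_{l_j}\le1/j,$$

$$n_j\sum_iw_i(1-t_i(\alpha_j))^2\langle g^{(j)},u_i\rangle^2\le1/j.$$

The first two conditions hold for all large $l_j$. So does the fourth, because $g^{(j)}$ has a finite expansion and (2.2) holds with an exponent larger than $\nu'$. The third holds for infinitely many $l_j$, because $\liminf_ld_lL(l)=0$.

Put $g=u_1+\sum_jh^{(j)}$. By (5.1), $u_1/2\le g\le3u_1/2$, and $f=\mathcal K^{-1}g$ belongs to some $\mathcal F_{\nu,R}$. At $n=n_j$, separate the earlier bumps, the current bump, the later bumps and the noise. This gives

$$n_jE\sum_iw_i(1-t_i(\alpha_j))^2Z_i^2\le\frac Cj+C\sum_iw_i(1-t_i(\alpha_j))^2\to0,$$

by dominated convergence. In view of (2.4), $\mathrm P(\alpha_{n_j,\tau}\ge\alpha_j)\to1$ for every $\tau>0$.

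Since $l_j\ge j$ and $L$ is polynomially bounded, $\log_2n_j\sim\kappa l_j$. As $\kappa/\nu'<2b$, it follows that $\max_{i\in B_{l_j}}\sigma_i^2/\alpha_j\to0$. Moreover, $n_jz_j^2\ge1$. By (2.1), (5.1) and (5.2), there is $c_2>0$ such that, with probability tending to one,

$$\|\hat f_{n_j,\tau}-f\|^2\ge c_2\,j^{-2}2^{-2b\nu l_j}.$$

On the other hand, the doubling condition gives $r_{n_j}\le Cj^{-3}2^{-2b\nu l_j}$. The ratio of the squared error to $r_{n_j}$ therefore tends to infinity in probability. □

## References

Blanchard, G., Hoffmann, M., and Reiß, M. Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.*, **12** (2), 3204–3231 (2018).

Blanchard, G. and Mathé, P. Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Inverse Problems*, **28** (11), 115011 (2012).

Diestel, J., Jarchow, H., and Tonge, A. *Absolutely summing operators*. Cambridge University Press (1995).

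Dudek, A. and Szkutnik, Z. Minimax unfolding of the spheres size distribution from linear sections. *Statist. Sinica*, **18** (3), 1063–1080 (2008).

Jahn, T. A modified discrepancy principle to attain optimal convergence rates under unknown noise. *Inverse Problems*, **37** (9), 095008 (2021).

Jahn, T. Optimal convergence of the discrepancy principle for polynomially and exponentially ill-posed operators under white noise. *Numer. Funct. Anal. Optim.*, **43** (2), 145–167 (2022).

Johnstone, I. M. and Silverman, B. W. Discretization effects in statistical inverse problems. *J. Complexity*, **7** (1), 1–34 (1991).

Last, G. and Penrose, M. *Lectures on the Poisson process*. Cambridge University Press (2018).

Maurey, B. and Pisier, G. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, **58**, 45–90 (1976).

Mika, G. and Szkutnik, Z. Towards adaptivity via a new discrepancy principle for Poisson inverse problems. *Electron. J. Stat.*, **15** (1), 2029–2059 (2021).

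Nguyen, M. and Mücke, N. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017 (2026).

Stankewitz, B. Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.*, **14** (2), 3396–3428 (2020).

Szkutnik, Z. Weighted discrepancy principle and optimal adaptivity in Poisson inverse problems. *ALEA, Lat. Am. J. Probab. Math. Stat.*, **21**, 1101–1122 (2024).

Veraar, M. C. Regularity of Gaussian white noise on the $d$-dimensional torus. *Banach Center Publ.*, **95**, 385–398 (2011).
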